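\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ourproof}{\noindent{\bf Proof: }}
\newcommand{\finproof}{\hfill$\Box$\medskip}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\PW}{{\rm Pr}_{\setW}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sequential Probabilistic Validation with Sample Reuse:\\
Exact Sample Complexity and Optimal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to validate a sequence of adaptively chosen designs for an uncertain system. The first contribution is a two-sided bound on the sample complexity of the binomial distribution. It shows that an approximation of Scheff\'e and Tukey is a sufficient sample size for every confidence parameter $\delta\le 1/2$, and that it is at most one sample above the optimum for typical parameters. This lowers the validation sample sizes in the Sequential Probabilistic Validation (SPV) theorem of Alamo, Tempo, Luque and Ramirez. The second and main contribution extends that theorem from fresh validation sets to sets with arbitrary overlaps, and gives the exact worst-case probability of accepting a bad design. From it we characterize the total sample sizes attainable by schemes that return counterexamples when they reject. For accuracy $\eta$ and $k$ iterations of strict validation, the total falls from order $k\ln(k/\delta)/\eta$ to order $(k+\ln(1/\delta))/\eta$, provided that samples which have never been violated are hidden from the designer. The horizon need not be known, and the first two terms of the growth in $k$ are optimal. A numerical example compares the sample sizes.
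\end{abstract}

\section{Introduction}

Randomization is a standard way to design a system whose constraints depend on uncertain parameters \cite{Tempo}. The aim is a design that violates the constraints with probability at most $\eta$, found by an algorithm that errs with probability at most $\delta$. Non-sequential methods, such as the scenario approach \cite{CC06,CG08}, solve one problem with many sampled constraints. Sequential methods alternate between proposing a candidate and checking it on random samples. In the gradient, ellipsoid and cutting plane methods, a sample on which the check fails drives the next update \cite{Tempo,Oishi}.

Building on \cite{Oishi}, Alamo, Tempo, Luque and Ramirez \cite{ATLR} gave a theory of the checking step that does not depend on how candidates are produced. Their Sequential Probabilistic Validation (SPV) algorithm accepts the $k$-th candidate if it violates at most $m_k$ out of $M_k$ fresh samples. Their main result on SPV, Theorem 5 of \cite{ATLR}, states that all accepted candidates have accuracy $\eta$, with confidence $1-\delta$, when
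\begin{equation}\label{eq:old}
M_k=\left\lceil\frac1\eta\left(m_k+\ln\frac1{\delta\mu(k)}+\sqrt{2m_k\ln\frac1{\delta\mu(k)}}\right)\right\rceil,
\qquad \sum_k\mu(k)\le1 .
\end{equation}
Each iteration pays for the confidence again, so $k$ iterations use at least of order $k\ln(k/\delta)/\eta$ samples. Reuse of samples is excluded in \cite{ATLR} because the proof needs independence. Later sequential methods \cite{Chamanbaz,RSD} also validate on fresh samples.

Learning theory has related results for algorithms with a single output. Strict validation ($m_k=0$) is Angluin's simulation of equivalence queries \cite{Angluin}. For a learner that makes at most $K$ updates, Littlestone \cite{Littlestone} showed that $O((K+\ln(1/\delta))/\eta)$ samples suffice. Stable compression gives the same order when the learner cycles through one sample \cite{BHMZ,HK}, and sharper compression bounds appear in \cite{CG23}. The closest result that we know is due to Calafiore \cite{Cal26}. He obtains the exact worst-case probability of a wrong certificate for ordered decision rules on a sample of fixed size. Binomial laws for regions explored one after another go back to the statistically equivalent blocks of Fraser \cite{Fraser} and Kemperman \cite{Kemperman}. Reusable holdouts \cite{Dwork,Blanc} can check many candidates, but they return verdicts or estimates, not the counterexamples that an update step needs.

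The first contribution of this paper sharpens the binomial bound behind (\ref{eq:old}). We prove that the sample size proposed as an approximation by Scheff\'e and Tukey \cite{ST} is sufficient for all $\delta\le1/2$, and we give a nearly matching lower bound. This reduces (\ref{eq:old}) without changing the algorithm.

The main contribution is an SPV theorem for validation sets that overlap in any way. A sample that has been violated, or shown to the designer, counts as a violation in every later set containing it. Under this rule, we show that an adaptive sequence of bad candidates is no more likely to produce an error than \emph{one fixed} bad candidate. No union bound over the iterations is needed, and disjoint sets give back Theorem 5 of \cite{ATLR}. Nested sets turn out to be optimal among all schemes that return counterexamples, for every sequence $(m_k)$. For strict validation with no prescribed horizon, the optimal total after $k$ iterations is
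\[
\frac1\eta\Big(k+(1+o(1))\sqrt{2(1-\eta)\,k\ln\ln k}\Big),
\]
in the sense of Property \ref{prop:lil}.

The paper proceeds as follows. Section \ref{sec:problem} states the problem, and Section \ref{sec:binomial} treats the binomial distribution. Section \ref{sec:reuse} introduces the algorithms with reuse and proves the main theorem. Section \ref{sec:total} derives the optimal total sample size. Section \ref{sec:comparison} compares it with earlier schemes and treats problems with no robustly feasible design. Section \ref{sec:example} gives numerical values. Conclusions and an appendix with the proof of Lemma \ref{lem:poisson} follow.

\section{Problem statement}\label{sec:problem}

We use the notation of \cite{ATLR}. The uncertainty $w\in\setW$ has law $\PW$, and the design parameter is $\theta\in\Theta$. The measurable function $g:\Theta\times\setW\to\{0,1\}$ equals $1$ when $\theta$ violates the specifications at $w$. In that case $w$ is a \emph{counterexample} to $\theta$. The probability of violation is
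\[
E(\theta):=\PW\{g(\theta,w)=1\}.
\]
We fix $\eta,\delta\in(0,1)$, put $h:=-\ln(1-\eta)$, and call $\theta$ \emph{bad} if $E(\theta)>\eta$. A \emph{level function} is a sequence of integers $m_k\ge0$. A \emph{failure function} is a sequence $\mu(k)\in(0,1)$ with $\sum_{k\ge1}\mu(k)\le1$. An example is $\mu(k)=1/(\zeta(\alpha)k^\alpha)$, where $\alpha>1$ and $\zeta$ is the Riemann zeta function.

The validation samples $v^{(1)},v^{(2)},\ldots$ are independent and identically distributed (i.i.d.) with law $\PW$. At iteration $k$ a \emph{designer} proposes a candidate $\hat\theta_k$, which is accepted or rejected. The process may continue after an acceptance. The \emph{probability of misclassification} is the probability that some bad candidate is ever accepted.

\begin{definition}[validation scheme]\label{def:scheme}
Let $N_1\le N_2\le\cdots$ be positive integers. A validation scheme has level function $(m_k)$ and budget $(N_k)$ if, for every $k$,
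\begin{enumerate}
\item the first $k$ iterations use only the samples $v^{(1)},\ldots,v^{(N_k)}$;
\item whenever it rejects $\hat\theta_k$, it hands the designer at least $m_k+1$ of these samples, all of them counterexamples to $\hat\theta_k$.
\end{enumerate}
The scheme is $\delta$-valid if its probability of misclassification is at most $\delta$ for every problem $(\Theta,\setW,\PW,g)$ and every designer that uses only the verdicts, the samples handed to it, and independent randomness.
\end{definition}

The algorithm of \cite{ATLR} gives a $\delta$-valid scheme with budget $N_k=M_1+\cdots+M_k$. Our objective is to find all budgets for which a $\delta$-valid scheme exists. The answer is expressed through i.i.d.\ Bernoulli variables $X_1,X_2,\ldots$ with mean $\eta$ and their sums $S_n:=X_1+\cdots+X_n$.

\section{Sharp sample complexity for the binomial distribution}\label{sec:binomial}

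For an integer $m\ge0$, let
\[
B(N,\eta,m):=\Pr\{S_N\le m\},\qquad Q_m(x):=\ee^{-x}\sum_{i=0}^m\frac{x^i}{i!}.
\]
Let $N^*(\eta,m,\delta)$ be the least $N$ with $B(N,\eta,m)\le\delta$. It is larger than $m$. Corollary 1 of \cite{ATLR} states that
\begin{equation}\label{eq:oldbin}
N^*(\eta,m,\delta)\le\left\lceil\frac1\eta\left(m+\ln\frac1\delta+\sqrt{2m\ln\frac1\delta}\right)\right\rceil .
\end{equation}
Let $\lambda(m,\delta)$ be the solution of $Q_m(\lambda)=\delta$. It is half the upper $\delta$-quantile of the chi-square law with $2m+2$ degrees of freedom. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:poisson}
Let $N>m$, $\nu=N-m/2$ and $x=2\nu\eta/(2-\eta)$. Then $B(N,\eta,m)\ge Q_m(\nu h)$. If $x\ge m+2/3$, then also $B(N,\eta,m)\le Q_m(x)$.
\end{lemma}

\begin{theorem}\label{thm:binomial}
Let $\delta\le1/2$ and $\lambda=\lambda(m,\delta)$. Then
\begin{equation}\label{eq:bracket}
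\left\lceil\frac m2+\frac\lambda h\right\rceil\le N^*(\eta,m,\delta)\le
\left\lceil\frac m2+\lambda\left(\frac1\eta-\frac12\right)\right\rceil .
\end{equation}
The two bounds differ by at most $\lceil\lambda h/12\rceil$. Before rounding, the upper bound is strictly smaller than that in (\ref{eq:oldbin}).
\end{theorem}

\ourproof
For $N=N^*$, Lemma \ref{lem:poisson} gives $Q_m(\nu h)\le\delta$. Hence $\nu h\ge\lambda$, which is the lower bound.

The median of the gamma law with shape $m+1$ and unit scale exceeds $m+2/3$ \cite{ChenRubin}. Since $Q_m$ is the tail of this law, $\lambda>m+2/3$. Let $N$ be the right-hand side of (\ref{eq:bracket}). Then $N>(m+\lambda)/2>m$ and $x\ge\lambda$, so the lemma gives $B(N,\eta,m)\le Q_m(x)\le\delta$.

The bound on the difference follows from $\frac1\eta-\frac12=\frac12\coth\frac h2\le\frac1h+\frac h{12}$. Finally, combine the lower bound with (\ref{eq:oldbin}), multiply by $\eta$ and let $\eta\to0$. This gives $\lambda\le m+\ln(1/\delta)+\sqrt{2m\ln(1/\delta)}$. The last claim follows because the unrounded upper bound equals $\lambda/\eta-(\lambda-m)/2$.
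\finproof

The upper bound in (\ref{eq:bracket}) is the formula of \cite{ST}, and $Q_m(x)$ is Bol'shev's approximation to the binomial distribution \cite{Bolshev}. What Theorem \ref{thm:binomial} adds is the guarantee that they err on the safe side, of which we know no earlier proof. Harremo\"es \cite[Theorem 7]{Harremoes} brackets the same quantile implicitly, through an equation between signed log-likelihoods. Applied with $(m,\delta/n_C)$ and with $(n_\theta-1,\delta)$, Theorem \ref{thm:binomial} also gives sample sizes for the finite families of $n_C$ designs and the convex programs in $n_\theta$ variables studied in \cite[Section 4]{ATLR}.

\section{Sequential algorithms with reused validation samples}\label{sec:reuse}

Every validation sample is initially \emph{sealed}. To \emph{open} a sample is to reveal its value, and an open sample stays open. To \emph{test} $v^{(i)}$ against $\theta$ is to evaluate $g(\theta,v^{(i)})$. If the result is $0$, the sample \emph{passes} and nothing more is revealed. If the result is $1$, the sample is opened.

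The \emph{record} consists of the results of all tests, the values of all open samples, and a random element independent of the validation samples. The last item may contain separate design samples. Every choice made by the algorithm is a measurable function of the current record.

Fix finite index sets $I_1,I_2,\ldots$, which may overlap, and positive integers $r_1,r_2,\ldots$. Iteration $k$ of an \emph{SPV algorithm with reuse} has four steps.

\begin{enumerate}
\item Choose a candidate $\hat\theta_k$.
\item Test the sealed samples of $I_k$ against $\hat\theta_k$, one at a time and in any order. Stop as soon as $I_k$ contains at least $r_k$ open samples, or when all its sealed samples have passed.
\item Accept $\hat\theta_k$ if $I_k$ contains fewer than $r_k$ open samples. Otherwise reject it.
\item Open finitely many further samples, if desired. Then exit or start iteration $k+1$.
\end{enumerate}

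Reuse raises the following difficulty. A sample that has passed earlier tests no longer has law $\PW$, and the designer may be able to propose a bad candidate that it is certain to pass. The next lemma accounts for the risk of opening the sample that was taken to gain this knowledge.

\begin{lemma}\label{lem:domination}
Consider any sequence of tests and openings chosen from the record. Let $Y_i=1$ if at some time $v^{(i)}$, while sealed, passes a test against a bad parameter. Let $Y_i=0$ otherwise. Then, for every $n$ and every coordinatewise nondecreasing $F:\{0,1\}^n\to\mathbb R$,
\[
\Ex F(Y_1,\ldots,Y_n)\le\Ex F(1-X_1,\ldots,1-X_n).
\]
\end{lemma}

\ourproof
Number the operations $t=1,2,\ldots$, with idle steps after an exit. A failed test and the opening it causes are one operation. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the record after $t$ operations.

For a sealed sample $i$, let $C_i(t)$ be the set of $w\in\setW$ that would pass all tests so far applied to $v^{(i)}$, and let $c_i(t)=\PW(C_i(t))$. Almost surely $c_i(t)>0$ and, given $\mathcal F_t$, the sealed samples are independent with laws $\PW(\,\cdot\mid C_i(t))$. This holds by induction on $t$: the next operation is determined by $\mathcal F_t$, and it observes a function of a single coordinate of a product measure.

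Define $Y_i(t)$ like $Y_i$, using only the first $t$ operations, and set
\[
z_i(t):=\begin{cases}
\min\{1,(1-\eta)/c_i(t)\}&\text{if sample $i$ is sealed},\\
Y_i(t)&\text{if sample $i$ is open}.
\end{cases}
\]
A sealed sample with $Y_i(t)=1$ has $c_i(t)<1-\eta$. Hence $z_i(t)=1$ whenever $Y_i(t)=1$, and so $Y_i(t)\le z_i(t)$ at all times.

Suppose that operation $t+1$ concerns sample $i$. Only $z_i$ can change, and we claim that
\begin{equation}\label{eq:super}
\Ex[z_i(t+1)\mid\mathcal F_t]\le z_i(t).
\end{equation}
If the sample is already open, or if $Y_i(t)=1$, then $z_i$ does not change. Otherwise an opening sets $z_i$ to $0$, and it remains to consider a test against some $\theta$. Let $c=c_i(t)$ and $c'=\PW\{w\in C_i(t):g(\theta,w)=0\}$. With probability $c'/c$ the sample passes and $z_i$ becomes $\min\{1,(1-\eta)/c'\}$. Otherwise $z_i$ becomes $0$. The conditional mean is $\min\{c',1-\eta\}/c\le z_i(t)$, which proves (\ref{eq:super}).

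For $z\in[0,1]^n$, let $\tilde F(z)$ be the mean of $F$ on independent Bernoulli variables with means $z_1,\ldots,z_n$. In each coordinate $\tilde F$ is affine and nondecreasing. At most one coordinate changes at time $t+1$, and its index is $\mathcal F_t$-measurable. By (\ref{eq:super}), $\tilde F(z_1(t),\ldots,z_n(t))$ is therefore a supermartingale. Consequently
\[
\Ex F(Y_1(t),\ldots,Y_n(t))\le\Ex\tilde F(z_1(t),\ldots,z_n(t))\le\tilde F(1-\eta,\ldots,1-\eta).
\]
The lemma follows by bounded convergence as $t\to\infty$.
\finproof

We can now state the main result.

\begin{theorem}\label{thm:main}
For every problem and every way of choosing the candidates from the record, an SPV algorithm with reuse has probability of misclassification at most
\begin{equation}\label{eq:beta}
\beta:=\Pr\Big\{\sum_{i\in I_k}X_i<r_k\ \text{ for some }k\Big\}.
\end{equation}
For any given $(I_k)$ and $(r_k)$, no smaller number has this property.
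\end{theorem}

\ourproof
Let $\beta_K(\eta)$ be the probability in (\ref{eq:beta}) restricted to $k\le K$. It is a polynomial in $\eta$, and it increases to $\beta$ as $K\to\infty$.

If a bad $\hat\theta_k$ is accepted, every sample of $I_k$ that is still sealed has passed against it. Thus $\sum_{i\in I_k}(1-Y_i)<r_k$. The indicator that this inequality holds for some $k\le K$ is a nondecreasing function of finitely many $Y_i$. By Lemma \ref{lem:domination}, its mean is at most $\beta_K(\eta)$. Letting $K\to\infty$ proves the bound.

For the converse, propose at every iteration the same $\theta$, with $E(\theta)=\eta'>\eta$, and open nothing in step (iv). Every open sample is then a counterexample to $\theta$. Hence $\theta$ is accepted if some $I_k$ contains fewer than $r_k$ counterexamples, which has probability at least $\beta_K(\eta')$. Let $\eta'\downarrow\eta$ and then $K\to\infty$.
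\finproof

Take disjoint sets with $|I_k|=M_k$, let $r_k=m_k+1$, and open all of $I_k$ in step (iv). This is the SPV algorithm of \cite{ATLR}, in which the designer sees every past sample.

\begin{corollary}\label{cor:fresh}
The SPV algorithm of \cite{ATLR} has probability of misclassification at most $\delta$ for all problems and designers if and only if
\begin{equation}\label{eq:product}
\prod_k\big(1-B(M_k,\eta,m_k)\big)\ge1-\delta .
\end{equation}
If $\delta\le1/2$, $\mu$ is a failure function and $\delta_k=1-(1-\delta)^{\mu(k)}$, then (\ref{eq:product}) holds for
\[
M_k=\left\lceil\frac{m_k}2+\lambda(m_k,\delta_k)\left(\frac1\eta-\frac12\right)\right\rceil ,
\]
and this number never exceeds the one in (\ref{eq:old}).
\end{corollary}

\ourproof
For disjoint sets the product equals $1-\beta$, and opening $I_k$ after iteration $k$ does not affect the converse in Theorem \ref{thm:main}. The second claim follows from Theorem \ref{thm:binomial}, because $\delta\mu(k)\le\delta_k\le\delta$ and $\prod_k(1-\delta_k)\ge1-\delta$.
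\finproof

\section{Adjusting the total sample size}\label{sec:total}

Nested sets give a much larger saving. Given a level function $(m_k)$ and a budget $(N_k)$, the \emph{pooled algorithm} is the SPV algorithm with reuse in which
\begin{equation}\label{eq:pool}
I_k=\{1,\ldots,N_k\},\qquad r_k=\sum_{j=1}^k(m_j+1),
\end{equation}
and nothing is opened in step (iv). In the strict case it scans the pool and hands over the counterexample it finds. Any allowance left unused by an accepted candidate passes to the next iteration. The following theorem shows that no scheme does better.

\begin{theorem}\label{thm:budget}
Let $r_k$ be as in (\ref{eq:pool}). A $\delta$-valid scheme with level function $(m_k)$ and budget $(N_k)$ exists if and only if
\begin{equation}\label{eq:criterion}
\Pr\{S_{N_k}<r_k\ \text{ for some }k\}\le\delta .
\end{equation}
When (\ref{eq:criterion}) holds, the pooled algorithm is such a scheme. The same is true for schemes limited to $K$ iterations, with $k\le K$ in (\ref{eq:criterion}).
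\end{theorem}

\ourproof
By induction, the pooled algorithm has at most $r_k$ open samples after iteration $k$, where $r_0=0$. A rejection at iteration $k$ therefore opens at least $r_k-r_{k-1}=m_k+1$ new samples, each a counterexample to $\hat\theta_k$. So the algorithm meets conditions (i) and (ii) of Definition \ref{def:scheme}. By Theorem \ref{thm:main}, it is $\delta$-valid under (\ref{eq:criterion}).

Conversely, take any scheme with this level function and budget, and let $\eta'\in(\eta,1)$. Let $\PW$ be uniform on $[0,1]$, and let $\Theta$ consist of the finite lists of points of $[0,1]$. Put $g(\theta,w)=1$ exactly when $w\le\eta'$ and $w$ is not in the list $\theta$. Then $E(\theta)=\eta'$ for all $\theta$.

The designer proposes the list of all samples handed to it so far. Samples handed over at different iterations are then different. If the first $k$ candidates are all rejected, at least $r_k$ of the first $N_k$ samples must lie in $[0,\eta']$. For every $K$, the probability of misclassification is thus at least $\beta_K(\eta')$, computed for (\ref{eq:pool}). Letting $\eta'\downarrow\eta$ and then $K\to\infty$ shows that (\ref{eq:criterion}) is necessary.
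\finproof

\begin{corollary}\label{cor:horizon}
Among $\delta$-valid schemes with level function $(m_k)$ limited to $K$ iterations, the least possible total $N_K$ is exactly $N^*(\eta,r_K-1,\delta)$.
\end{corollary}

\ourproof
The event in (\ref{eq:criterion}) contains $\{S_{N_K}<r_K\}$, and the two events coincide when $N_1=\cdots=N_K$.
\finproof

For $\delta\le1/2$, Theorem \ref{thm:binomial} makes this total explicit. In the strict case, $K$ iterations of any sequential method cost as many samples as the bound of \cite{CG08} prescribes for one convex scenario program in $K$ variables.

When no horizon is prescribed, one may use the next formula. It has the shape of (\ref{eq:old}), but it counts the samples of the first $k$ iterations together. The proof uses the standard stitching of linear boundaries \cite{Howard}.

\begin{corollary}\label{cor:anytime}
Let $\mu$ be a nonincreasing failure function, $\rho>1$ and $\kappa=(\rho^{1/4}+\rho^{-1/4})/2$. The pooled algorithm is $\delta$-valid with the budget
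\begin{equation}\label{eq:anytime}
N_k=\left\lceil\frac1\eta\Big(r_k+\ell_k+\kappa\sqrt{2(1-\eta)r_k\ell_k}\Big)\right\rceil,
\qquad \ell_k=\ln\frac1{\delta\,\mu(1+\lfloor\log_\rho r_k\rfloor)} .
\end{equation}
\end{corollary}

\ourproof
Let $T_r=\min\{n:S_n=r\}$, a sum of $r$ i.i.d.\ geometric variables. Then $S_N<r$ if and only if $T_r>N$. For $0\le s<1$ let
\[
\phi(s):=\ln\Ex\,\ee^{s(\eta T_1-1)}=-s+\ln\frac{\eta}{\ee^{-s\eta}-1+\eta}.
\]
We have $\phi(0)=\phi'(0)=0$. Since $1-s\eta\le\ee^{-s\eta}\le1$,
\[
\phi''(s)=\frac{\eta^2(1-\eta)\ee^{-s\eta}}{(\ee^{-s\eta}-1+\eta)^2}\le\frac{1-\eta}{(1-s)^2},
\qquad\text{and so}\qquad \phi(s)\le\frac{(1-\eta)s^2}{2(1-s)} .
\]
Let $x,L>0$ and $s=x/(1+x)$. Ville's maximal inequality, applied to the martingale $\exp(s(\eta T_r-r)-r\phi(s))$, shows that with probability at least $1-\ee^{-L}$,
\begin{equation}\label{eq:line}
\eta T_r\le r+L+\frac Lx+\frac{(1-\eta)rx}2\qquad\text{for all }r .
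\end{equation}
For $j\ge1$ put $L_j=\ln(1/(\delta\mu(j)))$, $a_j=\rho^{j-1/2}$ and $x_j=\sqrt{2L_j/((1-\eta)a_j)}$. With probability at least $1-\delta$, (\ref{eq:line}) holds for all pairs $(x_j,L_j)$. If $\rho^{j-1}\le r<\rho^j$, the last two terms of (\ref{eq:line}) for the $j$-th pair add up to
\[
\frac12\left(\sqrt{\frac{a_j}r}+\sqrt{\frac r{a_j}}\right)\sqrt{2(1-\eta)rL_j}\le\kappa\sqrt{2(1-\eta)rL_j}.
\]
Thus $T_{r_k}\le N_k$ for all $k$ with probability at least $1-\delta$, which is (\ref{eq:criterion}).
\finproof

For $\mu(j)=1/(\zeta(\alpha)j^\alpha)$ we have $\ell_k=\ln(1/\delta)+\alpha\ln\ln r_k+O(1)$ as $k\to\infty$. The iterated logarithm cannot be removed.

\begin{property}\label{prop:lil}
The budget of every $\delta$-valid strict scheme satisfies
\[
\limsup_{k\to\infty}\frac{\eta N_k-k}{\sqrt{2(1-\eta)k\ln\ln k}}\ge1,
\]
and some $\delta$-valid strict scheme attains equality.
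\end{property}

\ourproof
Here $r_k=k$, and $\eta T_1$ has mean $1$ and variance $1-\eta$. Suppose that the upper limit is less than $1$. By the Hartman--Wintner law of the iterated logarithm, almost surely $T_k>N_k$ for some $k$. This contradicts (\ref{eq:criterion}).

For equality, let $N_k^{(n)}$ be the budget (\ref{eq:anytime}) with confidence parameter $2^{-n}\delta$ and $\rho=\alpha=1+1/n$. By a union bound, $N_k=\min_{n\ge1}N_k^{(n)}$ satisfies (\ref{eq:criterion}). Its upper limit is at most $\kappa\sqrt\alpha$ for every $n$, and these numbers tend to $1$.
\finproof

\section{Comparison with earlier schemes}\label{sec:comparison}

The saving of Section \ref{sec:total} cannot be obtained by tuning the cardinalities in \cite{ATLR} or \cite{Oishi}. Since $B(M,\eta,m)\ge\ee^{-hM}$, condition (\ref{eq:product}) implies $\sum_k\ee^{-hM_k}\le-\ln(1-\delta)$. By convexity, for every level function and every $K$,
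\begin{equation}\label{eq:freshlower}
M_1+\cdots+M_K\ge\frac Kh\ln\frac{K}{-\ln(1-\delta)} .
\end{equation}

Next we compare with compression bounds. Theorem 1 of \cite{Cal26} concerns an ordered rule applied to $N$ samples. It gives $B(N,\eta,j)$ as the worst-case probability that the decision is bad and has a boundary of at most $j$ samples. This is the tail that appears in Corollary \ref{cor:horizon}. In view of that theorem and of \cite{Fraser,Kemperman}, we claim no novelty for the strict case with a fixed pool and a single output. Applying a fixed-sample bound at each iteration, with confidence parameter $\delta\mu(k)$, leads to a second term of order at least $\sqrt{k\ln k}$ for infinitely many $k$. Theorems \ref{thm:main} and \ref{thm:budget} avoid this loss. They cover growing and overlapping sets, all level functions and all accepted candidates at once, and the converse applies to every scheme of Definition \ref{def:scheme}.

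A central point of \cite{ATLR} is that strict validation may never accept when no design is robustly feasible. Property 3 there shows that a growing level function restores termination. The pooled algorithm alone does not inherit this property, because it tolerates $m_k$ new violations in a larger set. We recover it by adding a holdout that is renewed only after it accepts a candidate, a device known from \cite{Dwork,Ladder}.

Let $(N_k)$ satisfy (\ref{eq:criterion}) with $r_k=k$ and with $\delta/2$ in place of $\delta$. Let $(m_k)$ be a nondecreasing level function and $\mu$ a nonincreasing failure function, and set
\[
M_{k,s}:=N^*\big(\eta,m_k,\tfrac12\delta\mu(s)\mu(k)\big).
\]
The \emph{relaxed algorithm} has further independent streams of i.i.d.\ samples, numbered $s=1,2,\ldots$, and starts with $s=1$. At iteration $k$ it counts the violations of $\hat\theta_k$ on the first $M_{k,s}$ samples of stream $s$. If there are at most $m_k$, it accepts and increases $s$ by one. Otherwise it performs iteration $k$ of the strict pooled algorithm. The designer learns nothing about the further streams except whether each count exceeded $m_k$.

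\begin{property}\label{prop:relaxed}
The relaxed algorithm has the following properties.
\begin{enumerate}
\item Its probability of misclassification is at most $\delta$.
\item Every rejection returns a counterexample. If iteration $k$ uses stream $s$, then the first $k$ iterations use at most $N_k+sM_{k,s}$ samples.
\item Suppose that $m_k/\ln(1/\mu(k))\to\infty$. Almost surely, if the algorithm never exits and $\liminf_kE(\hat\theta_k)<\eta$, then it accepts infinitely many candidates.
\end{enumerate}
\end{property}

\ourproof
Include the further streams in the independent random element of Lemma \ref{lem:domination}. The upper bound in Theorem \ref{thm:main} is proved in the same way when some iterations skip the pool. So the pool accepts a bad candidate with probability at most $\delta/2$.

Fix $s$, and consider an auxiliary run in which every count on stream $s$ is declared to exceed its level. Its candidates $\tilde\theta_k$ are independent of stream $s$. They equal the true candidates up to and including the iteration at which stream $s$ accepts. Hence stream $s$ accepts a bad candidate with probability at most $\sum_kB(M_{k,s},\eta,m_k)\le\delta\mu(s)/2$. Summing over $s$ proves (i).

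Claim (ii) holds because at most $k-1$ samples of the pool are open before iteration $k$, and because $M_{k,s}$ is nondecreasing in both indices.

For (iii), fix $s$ again. We have $M_{k,s}>m_k\to\infty$, and (\ref{eq:oldbin}) gives $\liminf_km_k/M_{k,s}\ge\eta$. Condition on an infinite auxiliary run in which, for some $\epsilon>0$, $E(\tilde\theta_k)\le\eta-2\epsilon$ for infinitely many $k$. For large such $k$, Hoeffding's inequality shows that the actual count on stream $s$ exceeds $m_k$ with probability at most $\exp(-2\epsilon^2M_{k,s})$. This tends to zero, so almost surely infinitely many of these counts are within their level. If the true run reaches stream $s$ and never leaves it, the two runs coincide and all later counts exceed their level. On the event in (iii) this has probability zero, for each $s$.
\finproof

Take $\mu(k)=1/(\zeta(\alpha)k^\alpha)$ and the level function $m_k=\lfloor ak\rfloor$, $a>0$, recommended in \cite{ATLR}. With the budget (\ref{eq:anytime}), a first acceptance at iteration $k$ costs at most $(1+a+o(1))k/\eta$ samples, compared with $(a+o(1))k^2/(2\eta)$ under (\ref{eq:old}). Each rejection now supplies at least one counterexample, not $m_k+1$. The choice $m_k=\lfloor\ln^2k\rfloor$ also satisfies (iii). For any fixed number of acceptances it adds only $O(\ln^2k)$ samples, so the optimal growth in Property \ref{prop:lil} is compatible with termination.

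\begin{remark}
Pooling has two limitations. First, the designer may use the counterexamples but not the sealed samples. This suits updates driven by violated constraints, but not the addition of whole validation sets to the design set, as in the example of \cite{ATLR}. Corollary \ref{cor:fresh} covers that case. Second, we count samples, not evaluations of $g$. A sealed sample may be tested at many iterations, so pooling helps most when data are scarce or expensive to generate.
\end{remark}

\section{Numerical example}\label{sec:example}

We take $\eta=0.01$, $\delta=10^{-6}$ and $\mu(k)=6/(\pi^2k^2)$, as in the example of \cite{ATLR}. For one test with $m=9$ we have $\lambda\approx32.710$. Both sides of (\ref{eq:bracket}) equal $3260$, whereas (\ref{eq:oldbin}) gives $3859$. For all $m\le1000$ we have $\lambda h<12$, so the upper bound in (\ref{eq:bracket}) is within one sample of the optimum.

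Table \ref{tab:total} lists the total sample size for $K$ iterations of strict validation. We use (\ref{eq:anytime}) with $\rho=4$, for which $\kappa\sqrt2=3/2$. This explicit budget is larger than (\ref{eq:old}) at $K=1$ ($2096$ against $1432$), but it is already below the total of (\ref{eq:old}) at $K=2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$ & Total of (\ref{eq:old}) & Lower bound (\ref{eq:freshlower}) & Pooled, no horizon & Pooled, horizon $K$\\
\hline
$10$ & $1.73\cdot10^4$ & $1.60\cdot10^4$ & $4.44\cdot10^3$ & $3.26\cdot10^3$\\
$10^2$ & $2.16\cdot10^5$ & $1.83\cdot10^5$ & $1.79\cdot10^4$ & $1.55\cdot10^4$\\
$10^3$ & $2.61\cdot10^6$ & $2.06\cdot10^6$ & $1.22\cdot10^5$ & $1.16\cdot10^5$\\
$10^4$ & $3.07\cdot10^7$ & $2.29\cdot10^7$ & $1.07\cdot10^6$ & $1.05\cdot10^6$\\
\hline
\end{tabular}
\caption{Total number of validation samples, to three significant digits. The second and third columns refer to fresh validation sets. The last two come from Corollaries \ref{cor:anytime} and \ref{cor:horizon}.}
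\label{tab:total}
\end{table}

Now let $m_k=\lfloor0.75k\rfloor$, and suppose that the first acceptance occurs at iteration $100$. Formula (\ref{eq:old}) uses more than $9\cdot10^5$ samples. By (\ref{eq:oldbin}) and (\ref{eq:anytime}), the relaxed algorithm uses fewer than $3.5\cdot10^4$.

\section{Conclusions}

We have extended sequential probabilistic validation to overlapping validation sets and found its exact worst-case probability of misclassification. A scheme that returns counterexamples can meet a budget if and only if a single Bernoulli random walk crosses the corresponding boundary with probability at most $\delta$. One algorithm attains every such budget. For strict validation it removes the factor $\ln(k/\delta)$ that fresh validation sets of prescribed size must pay, and a relaxed variant keeps the termination property of non-strict validation. We have also proved that the Scheff\'e--Tukey sample size is sufficient for $\delta\le1/2$ and bounded its excess over the optimum. These results require neither convexity nor a finite design set.

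\appendix
\section{Appendix: Auxiliary property and proof of Lemma \ref{lem:poisson}}

We compare the binomial distribution with its Poisson limit through monotonicity in $N$. This method was used by Anderson and Samuels \cite{AS} for a fixed mean.

\begin{property}\label{prop:monotone}
Let $x_0=m+2/3$ and $p_N=x_0/(N+1/3)$. Then $B(N,p_N,m)<Q_m(x_0)$ for every $N>m$.
\end{property}

\ourproof
Since $Np_N\to x_0$, the sequence $B(N,p_N,m)$ tends to $Q_m(x_0)$. It suffices to show that it is strictly increasing. Put $b=N-m\ge1$, $A=N+4/3$, $C=A-x_0=b+2/3$ and $q=p_{N+1}=x_0/A$. We use the identities
\begin{align*}
B(N,q,m)-B(N+1,q,m)&=\binom Nmq^{m+1}(1-q)^b,\\
B(N,q,m)-B(N,p_N,m)&=\binom Nm\,b\int_q^{p_N}t^m(1-t)^{b-1}\,dt .
\end{align*}
After the substitution $t=x_0/(A-s)$, the ratio of the second quantity to the first is
\[
J=\frac bC\int_0^1\Big(1-\frac sC\Big)^{b-1}\Big(1-\frac sA\Big)^{-(N+1)}ds
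=\frac bC\int_0^1W(s)\,\ee^{\psi(s)}\,ds,
\]
where $W(s)=(1-s/C)^{b-1}\ee^s$ and $\psi(s)=-(A-\frac13)\ln(1-s/A)-s$. We have to prove that $J>1$.

The function $W$ is positive and increasing on $[0,1]$, because $C-s>b-1$. The function $\psi$ is convex and $\psi(0)=0$. So for some $s_0\in[0,1]$ it is nonpositive on $[0,s_0]$ and positive on $(s_0,1]$. Expanding the logarithm gives
\[
\int_0^1\psi(s)\,ds=\sum_{j\ge1}A^{-j}\int_0^1\Big(\frac{s^{j+1}}{j+1}-\frac{s^j}{3j}\Big)ds
=\sum_{j\ge1}\frac{2(j-1)A^{-j}}{3j(j+1)(j+2)}>0 .
\]
Hence $\int_0^1W\psi\ge W(s_0)\int_0^1\psi>0$. Let $H(s)=(1-s/C)^b\ee^s$. From $\ee^\psi\ge1+\psi$ and an integration by parts,
\[
J>\frac bC\int_0^1W(s)\,ds=1-H(1)+\int_0^1H(s)\,ds .
\]
It remains to show that $\int_0^1H\ge H(1)$. By Jensen's inequality, this follows from
\begin{align*}
\int_0^1\ln\frac{H(s)}{H(1)}\,ds
&=b\int_0^1\ln\frac{C-s}{C-1}\,ds-\frac12
=\Big(C-\frac23\Big)\sum_{j\ge1}\frac{C^{-j}}{j+1}-\frac12\\
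&=\sum_{j\ge1}\frac{(j-1)C^{-j}}{3(j+1)(j+2)}\ge0 .
\end{align*}
\finproof

\noindent{\bf Proof of Lemma \ref{lem:poisson}: }
Let $U$ have the beta law with parameters $m+1$ and $N-m$, so that $B(N,\eta,m)=\Pr\{U>\eta\}$. The density of $-\ln(1-U)$ is proportional to $\sinh^m(t/2)\,\ee^{-\nu t}$. Its ratio to $t^m\ee^{-\nu t}$ is nondecreasing. Therefore $-\ln(1-U)$ stochastically dominates the gamma law with shape $m+1$ and rate $\nu$, which gives $B(N,\eta,m)\ge Q_m(\nu h)$.

For the upper bound, let $Z=2\nu U/(2-U)$, so that $B(N,\eta,m)=\Pr\{Z>x\}$. On $(0,2\nu)$ the density of $Z$ is proportional to $z^m(2\nu-z)^{N-m-1}(2\nu+z)^{-N-1}$. Let $R(z)$ be its ratio to the gamma density $z^m\ee^{-z}/m!$, with $R(z)=0$ for $z\ge2\nu$. On $(0,2\nu)$,
\[
(\ln R)'(z)=1-\frac{N-m-1}{2\nu-z}-\frac{N+1}{2\nu+z}=\frac{z(m+2-z)}{4\nu^2-z^2}.
\]
Thus $R$ is unimodal, and $\{R>1\}$ is an interval. It is nonempty because the two densities differ. Call its endpoints $z_1<z_2$.

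Put $D(z)=Q_m(z)-\Pr\{Z>z\}$. Almost everywhere, $D'$ has the sign of $R-1$. So $D$ is nonincreasing on $[0,z_1]$, increasing on $[z_1,z_2]$ and nonincreasing on $[z_2,\infty)$. Since $D(0)=D(\infty)=0$, we get $D\le0$ on $[0,z_1]$ and $D\ge0$ on $[z_2,\infty)$.

The event $\{Z>x_0\}$ equals $\{U>p_N\}$, so Property \ref{prop:monotone} gives $D(x_0)>0$. Hence $x_0>z_1$. It follows that $D(x)\ge0$ for every $x\ge x_0$, which is the claim.
\finproof

\end{document}
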